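# Three Rounds of Reversible Assignment Recover the Known-Network Rate under Dyadic Treatment Dependent Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment can create or remove the links along which its effects spread. Existing design-based estimators of the global average treatment effect in this setting assume linear outcomes and prior knowledge of some counterfactual links. We ask what is possible without either assumption.

Suppose that each link is a fixed, unknown function of the current treatments of its two endpoints, and that each of $n$ units has at most $d$ potential neighbours. Outcomes are bounded, but may depend arbitrarily on the realized neighbourhood and its treatments. The experimenter reassigns treatments adaptively for $T$ rounds, observes the network in every round, and observes outcomes only in the last. The minimax mean squared error over all designs and estimators then has three regimes.

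- For $T=1$ it is bounded away from zero, even with linear outcomes and $d=1$.
- For $T=2$ it lies between $\min\{1,(4/3)^d/n\}$ and $d^22^d/n$, up to constants.
- For every $T\ge3$ it has order $\min\{1,d^2/n\}$, the rate for a known static network.

The designs do not learn the counterfactual network. They use signed weights that cancel the unseen links exactly. If a link may also depend on one unknown third unit, and $2\log_2n\le d=n^{o(1)}$, then order $\log n$ rounds are necessary and sufficient for the same rate.

## 1 INTRODUCTION

Randomized experiments are often run to decide whether an intervention should be given to everybody. When units interact, this requires comparing two populations, one fully treated and one untreated, neither of which is observed. The usual remedy is to record who interacts with whom and to find units whose surroundings resemble one of the two populations.

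This remedy fails when the intervention changes the interactions. Savings accounts change who lends to whom [Comola and Prina, 2021], and product features change which online groups people join [Wang et al., 2024]. A unit whose observed neighbours are all treated may still lack neighbours that it would have under full treatment.

Shankar et al. [2025] formulate this problem and show that the Horvitz–Thompson estimator is biased in it. They propose estimators for linear outcomes and for links that respond to the sender's treatment. These require either a known superset of every counterfactual neighbourhood, or known links that survive every assignment together with anonymous interference. Both requirements concern networks that the experiment never shows. This leaves a basic question: *can the global effect be estimated from observed networks alone, and how much accuracy is lost because the network responds to treatment?*

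We answer it by counting the assignments under which the network is observed. Outcomes are measured once. This describes studies in which links respond quickly and can be recorded in short pilots, while the outcome is slow or terminal.

**Contribution.** We assume bounded outcomes, at most $d$ potential neighbours per unit, and links that are fixed functions of their endpoints' current treatments. Theorem 4.1 then gives three conclusions.

1. With one round, no design permits uniformly consistent estimation.
2. With two rounds of reversible assignment, an unbiased estimator exists for arbitrary neighbourhood interference. However, every procedure needs a population exponential in $d$.
3. With three such rounds, the minimax rate equals that of a known static network. Further rounds do not improve the rate.

We also give confidence intervals and a version of the two-round estimator for irreversible treatments. Finally, we show that the three-round conclusion fails if links are redrawn in each round or depend on third parties.

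## 2 RELATED WORK

**Treatment Dependent Networks** The closest works are Shankar et al. [2025] and Wang et al. [2024]. The latter obtain an unbiased, asymptotically normal estimator from a known treatment-invariant subgraph and a linear response. They list links that depend on peers' treatments as a future direction. Gao [2024] and Comola and Prina [2021] use networks measured before and after treatment in linear models with shared coefficients. Table 1 compares the design-based results.

**Designs for Known Networks** Without restrictions on interference, consistent estimation is impossible [Basse and Airoldi, 2018]. On a known static graph $G$, the conflict graph design of Kandiros et al. [2024] has variance $O(\lambda(G^2)/n)$, where $\lambda(G^2)$ is the top eigenvalue of the two-hop graph. Kandiros et al. [2026] and Karwa and Airoldi [2026] develop minimax theory for known networks. Our static lower bound is only a benchmark, and we claim no novelty for it. We borrow the idea of sampling focal units at rate $1/\lambda(G^2)$ from Kandiros et al. [2024]. The ego clusters of Saint-Jacques et al. [2019] are also related.

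**Repeated Measurements** Yu et al. [2022] and Cortez et al. [2022] avoid using the network by observing linear or low-order outcomes under several assignments. Viviano [2020] uses pilot outcomes to design a second wave. Gleich et al. [2026] learn an unknown network during sequential experimentation. Li et al. [2021] use replicate surveys to correct noise in a network that treatment does not affect.

**Signed Weights** Our two-round weights adapt the known-network polynomial weights of Cortez-Rodriguez et al. [2023], using the antisymmetry of an exchangeable pair [Stein, 1986]. Cancelling unseen objects by giving negative weight to seen ones goes back to Good and Toulmin [1956]. It also appears in population recovery [Dvir et al., 2012].

Table 1: Design-based results on the global effect.

| | Outcomes | A link depends on | Known in advance | Rounds |
|---|---|---|---|---|
| Kandiros et al. [2024] | arbitrary | nothing | the network | 1 |
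| Wang et al. [2024] | linear | sender's treatment | invariant links | 1 |
| Shankar et al. [2025] | linear | sender's treatment | superset or invariant links | 1 |
| Section 5.1 | arbitrary | both treatments | degree bound, for tuning | 2 |
| Section 5.2 | arbitrary | both treatments | degree bound, for tuning | 3 |

## 3 NOTATION

There are $n$ units, and an assignment is a vector $z\in\{0,1\}^n$. For $i\ne j$, the indicator $A_{ij}(z)$ records a link from $j$ to $i$. The realized neighbourhood is $\mathcal N_i(z)=\{j\ne i:A_{ij}(z)=1\}$. The *state* of $j$ as seen by $i$ is $x_{ij}(z)=z_j$ if $j\in\mathcal N_i(z)$, and $x_{ij}(z)=*$ otherwise.

**Dyadic Links.** Each link follows an unknown rule, which is the same in every round:
$$A_{ij}(z)=A_{ij}(z_i,z_j).\tag{A1}$$

**Treatment Dependent Interference.** For unknown functions $f_i$,
$$Y_i(z)=f_i\big(z_i,(x_{ij}(z))_{j\ne i}\big)\in[-1,1].\tag{A2}$$

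Apart from boundedness, (A2) is the general interference assumption of Shankar et al. [2025]. Both assumptions exclude carryover from earlier assignments.

The *potential graph* $G$ joins $i$ and $j$ if $A_{ij}$ or $A_{ji}$ is not identically zero. It is not observed. Let $\mathcal M_i$ be the set of neighbours of $i$ in $G$.

**Bounded Degree.**
$$|\mathcal M_i|\le d\quad\text{for all }i.\tag{A3}$$

*Remark 3.1.* If all realized networks have in- and out-degrees at most $D$, then (A3) holds with $d=8D$. Indeed, the four assignments that are constant off $i$ display all potential links at $i$.

When $z_i=a$, the outcome $Y_i$ depends on the other treatments only through
$$\mathcal M_i^a=\{j\neq i:A_{ij}(a,0)=1\text{ or }A_{ij}(a,1)=1\}\subseteq\mathcal M_i .$$
Let $H$ be the adjacency matrix joining distinct units at distance at most two in $G$, and let $\lambda$ be its largest eigenvalue. If $G$ has maximum degree $\Delta$, then $H$ contains a clique on $\Delta+1$ units and has degrees at most $\Delta^2$. Hence
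$$\Delta\le\lambda\le\Delta^2\le d^2.\tag{1}$$

The target is the global average treatment effect (GATE),
$$\tau=\frac1n\sum_i\tau_i,\qquad \tau_i=Y_i(\vec1)-Y_i(\vec0).$$

Outcomes have *order* $\beta$ if, for each value of $z_i$, $f_i$ is a sum of terms that each involve at most $\beta$ states. The linear model $Y_i=b_i+c_{ii}z_i+\sum_{j\neq i}c_{ij}A_{ij}z_j$ has order one. Taking $\beta=\infty$ imposes no restriction.

## 4 CHALLENGE AND FORMULATION

Suppose that a link from $j$ to $i$ appears only when $j$ is treated. A unit with no observed link may be isolated under every assignment, or it may have an untreated potential neighbour. The data pool these two kinds of unit, although only the second contributes a spillover to $\tau$. We will show that no choice of a single assignment avoids this problem.

**Designs** A *$T$-round design* chooses $z^1,\dots,z^T$ in sequence. After round $t$ it observes the network $A(z^t)$, which we call a survey. Each assignment may depend on a random seed and on the earlier surveys. The only observed outcomes are $Y_i(z^T)$. An estimator is any function of the seed, the surveys and these outcomes. Define
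$$R_T(n,d)=\inf_{\text{design},\ \hat\tau}\ \ \sup_{\text{(A1)–(A3)}}\ \mathbb E(\hat\tau-\tau)^2 .$$
Let $R_{\rm static}(n,d)$ be the minimax risk for a known static network, maximized over networks satisfying (A3).

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all integers $d\ge1$ and $n\ge4d$,*
$$R_1(n,d)\ge\frac1{400},$$
$$c\min\Big\{1,\frac{(4/3)^d}{n}\Big\}\le R_2(n,d)\le\frac{7(d+1)^2\,2^d}{n},$$
$$c\min\Big\{1,\frac{d^2}n\Big\}\le R_{\rm static}(n,d)\le R_T(n,d)\le240\min\Big\{1,\frac{d^2}n\Big\}\qquad(T\ge3).$$

Thus two rounds permit uniformly consistent estimation when $d\le(1-\delta)\log_2n$ for a fixed $\delta>0$, but not when $d\ge\log_{4/3}n$. Three rounds permit it exactly when $d=o(\sqrt n)$.

The lower bounds follow from the next three propositions, all of which use undirected networks. The upper bounds are given in Section 5, and all proofs are in Appendix A.

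**Proposition 4.2.** *Let $n\ge4$ and let $T$ be arbitrary. Under any design with $z^1\le\dots\le z^T$ coordinatewise, every estimator has worst-case mean squared error at least $1/400$. This holds even over instances with $d=1$ and linear outcomes.*

This covers one round, and a baseline survey followed by an experiment. It also covers every staggered rollout that measures outcomes only at its final stage.

**Proposition 4.3.** *For $n\ge2d$, $\;R_2(n,d)\ge\big[384\,(2+n(3/4)^d)\big]^{-1}$.*

**Proposition 4.4.** *For an absolute constant $c>0$, $\;R_{\rm static}(n,d)\ge c\min\{1,d^2/n\}$.*

## 5 ESTIMATION

### 5.1 TWO ROUNDS

On a static network, the centred treatment $z_j-\frac12$ of a neighbour serves as an instrument. Restricting it to observed neighbours can destroy its zero mean when links respond to treatment. We instead centre each treatment at the unit's treatment in another round.

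Draw $z^1$ by independent fair coins. Obtain $z^2$ by switching each unit independently with probability $\rho\in(0,1)$. Put
$$s_j=z_j^2-z_j^1,\qquad \sigma_i=2z_i^2-1,\qquad U_i=\mathcal N_i(z^1)\cup\mathcal N_i(z^2).$$
Suppose that $i$ has treatment $a$ in both rounds. If $j$ was switched, both $A_{ij}(a,0)$ and $A_{ij}(a,1)$ have been observed. If $j$ was not switched, then $s_j=0$. In either case
$$s_j\,\mathbb I[j\in U_i]=s_j\,\mathbb I[j\in\mathcal M_i^a].\tag{2}$$
The instrument therefore vanishes on every potential neighbour that was missed. Define
$$\hat\tau_2^{\beta}=\frac1n\sum_i\frac{2\sigma_i\,\mathbb I[s_i=0]}{1-\rho}\;Y_i(z^2)\sum_{S\subseteq U_i,\ |S|\le\beta}\ \prod_{j\in S}\frac{\sigma_is_j}{\rho}.\tag{3}$$
For $\beta=\infty$ the inner sum equals $\prod_{j\in U_i}(1+\sigma_is_j/\rho)$.

**Proposition 5.1.** *Under (A1)–(A3), if outcomes have order $\beta$, then $\hat\tau_2^\beta$ is unbiased for $\tau$, and*
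$$\operatorname{Var}(\hat\tau_2^\beta)\le\frac{4(d+1)}{(1-\rho)\,n}\sum_{k=0}^{\min(\beta,d)}\binom dk\rho^{-k}.$$

For arbitrary outcomes, $\rho=d/(d+1)$ gives variance at most $7(d+1)^22^d/n$. For linear outcomes, $\beta=1$ and $\rho=1/2$ give at most $8(d+1)(2d+1)/n$. In the linear model, one additional round therefore replaces the superset, invariant-link and anonymity assumptions.

For irreversible treatments, Proposition 4.2 can be avoided by continuing the rollout after outcomes are measured.

**Corollary 5.2.** *Assume (A1)–(A3). Draw adoption times $t_j$ independently and uniformly from $\{1,2,3,4\}$. Survey the network under $z_j^r=\mathbb I[t_j\le r]$ for $r=1,2,3$, and measure outcomes at $r=2$. In (3), take $\rho=1/2$, let $s_j=\mathbb I[t_j=2]-\mathbb I[t_j=3]$, and let $U_i$ be the union of the three neighbourhoods. The resulting estimator has the same distribution as $\hat\tau_2^\beta$ with $\rho=1/2$.*

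### 5.2 THREE ROUNDS

With a third round, we can find the potential neighbours of a few units and then assign those neighbours deliberately. These *focal* units must keep their own treatments fixed during the search, so some links between focal units remain invisible. We cancel their effect using *decoys*. A decoy is assigned in the last round just as a focal unit is, but its links to focal units are visible.

Fix $\epsilon\in(0,1/4]$.

1. **Labels.** Independently label each unit as focal with arm 0, focal with arm 1, a decoy with arm 0, or a decoy with arm 1, each with probability $\epsilon$. Otherwise the unit is *free*. Write $a_i$ for the arm of a non-free unit.
2. **Rounds 1 and 2.** Focal units receive their arms in both rounds. Every other unit receives a fair coin in round 1 and the opposite treatment in round 2.
3. **Clusters.** For focal $i$, let $K_i$ consist of the non-focal units in $\mathcal N_i(z^1)\cup\mathcal N_i(z^2)$. This is exactly the non-focal part of $\mathcal M_i^{a_i}$. Join focal units $i$ and $k$ if $K_i\cap K_k$ contains a free unit. Call the connected components clusters, and write $C(i)$ for the cluster of $i$. Draw an independent fair coin $\eta_C$ for each cluster.
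4. **Round 3.** Focal units and decoys receive their arms. A free unit in some $K_i$ receives $\eta_{C(i)}$, which is unambiguous by step 3. The remaining units receive fair coins.

For focal $i$, let $p_i$ and $q_i$ count the decoys in $K_i$ whose arms equal and differ from $a_i$, respectively. Define
$$W_i=3^{p_i}(-1)^{q_i},\qquad X_i=\frac{2(2a_i-1)}{\epsilon}\,\mathbb I[\eta_{C(i)}=a_i]\;W_i\,Y_i(z^3).$$
Set $X_i=0$ for non-focal units, and let
$$\hat\tau_3=\frac1n\sum_iX_i.\tag{4}$$

A potential neighbour is a focal unit of the wrong arm with probability $\epsilon$. It is a decoy of the wrong arm with the same probability. The two cases give $i$ the same outcome and carry weights $+1$ and $-1$, so they cancel. The weight $3$ restores the total mass to one.

**Proposition 5.3.** *Under (A1) and (A2), $\hat\tau_3$ is unbiased for $\tau$ for every $\epsilon\in(0,1/4]$. If also $4\epsilon\lambda\le1$, then*
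$$\operatorname{Var}(\hat\tau_3)\le\frac{60}{\epsilon n}.$$

Given any bound $\Lambda\ge\max\{1,\lambda\}$, the choice $\epsilon=1/(4\Lambda)$ gives variance at most $240\Lambda/n$. For bounded outcomes and $\Lambda$ of order $\lambda$, this matches the guarantee that the conflict graph design has when $G$ is known. Under (A3), one can take $\Lambda=d^2$.

*Remark 5.4.* Each unit is treated with probability $1/2$ in every round. Only focal units need to report neighbours and outcomes, and their expected number is $n/(2\Lambda)$.

*Remark 5.5.* The result cannot be obtained by first learning $G$. If $2^T<n$, two units share their entire treatment history. A link that appears only when their treatments differ cannot then be excluded.

### 5.3 STATISTICAL INFERENCE

At the cost of an arbitrarily slowly growing factor in variance, Wald intervals can be computed without the dependence graph.

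**Proposition 5.6.** *Consider a sequence of instances satisfying (A1) and (A2). Suppose that $\epsilon\max\{1,\lambda\}\to0$, that $\epsilon n\to\infty$, and that $\frac1n\sum_i[Y_i(\vec1)^2+Y_i(\vec0)^2]$ is bounded away from zero. Then*
$$\frac{\hat\tau_3-\tau}{\sqrt{n^{-2}\sum_iX_i^2}}\ \xrightarrow{\ d\ }\ N(0,1).$$

## 6 OTHER MODELS OF LINK FORMATION

Assumption (A1) says that link rules persist and that they involve only the two endpoints. We relax each condition in turn.

### 6.1 LINKS THAT ARE REDRAWN

In the *random-rule model*, each unordered pair has a random dyadic rule in each round. These rules are exchangeable across rounds, independent across pairs, and independent of the seed. Let $\pi_{ij}$ be the probability that the pair's rule in a given round is not identically zero. Keep (A2), replace (A3) by $\sum_j\pi_{ij}\le d$, and let $\tau$ average over the rules. Every pair may now have a positive chance of linking.

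**Proposition 6.1.** *In the random-rule model with $1\le d\le n$, the estimator $\hat\tau_2^\infty$ with $\rho=1/2$ is unbiased and has variance at most $40de^{10d}/n$. For every $T$, the minimax risk is at least $[24(2+ne^{-d/2})]^{-1}$.*

Two rounds thus still give error $O(1/n)$ for fixed $d$, but no number of rounds removes the exponential dependence on $d$.

### 6.2 LINKS THAT DEPEND ON A THIRD UNIT

In the *third-party model*, $A_{ij}$ is a fixed function of $z_i$, $z_j$ and the treatment of at most one further unknown unit $k(i,j)$. Whenever $A_{ij}\not\equiv0$, the graph $G$ joins $i$ to both $j$ and $k(i,j)$. We keep (A2) and (A3).

**Proposition 6.2.** *In the third-party model with $d\ge2$ and $n\ge4d$, the $T$-round minimax risk is at least*
$$\frac{c}{n2^{-d/2}+2^T\log_2n}$$
*for an absolute constant $c>0$. A design with $O(\log n)$ rounds has risk at most $240d^2/n$.*

If $2\log_2n\le d=n^{o(1)}$, attaining risk $O(d^2/n)$ therefore requires $(1-o(1))\log_2n$ rounds.

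## 7 CONCLUSION

For fixed dyadic link rules and reversible treatments, two pilot surveys remove the worst-case cost of an unknown, treatment dependent network, up to a constant. One pilot permits unbiased estimation at a cost exponential in the degree. With no pilot and no side information, uniform consistency is impossible.

The results assume accurate surveys and no carryover. They are theoretical, and the constants have not been optimized. We have not determined the base of the exponential in the two-round risk, which our bounds place between $4/3$ and $2$.

## A PROOFS

### A.1 LOWER BOUNDS

In each construction, unspecified links are absent and unspecified outcomes are zero. We bound the worst-case risk below by the average risk under a prior.

**Proof of Proposition 4.2.** Let $\ell=\lfloor n/4\rfloor$. Fix disjoint sets of $\ell$ senders and $3\ell$ receivers. Draw a uniformly random injection $\phi$ from senders to receivers, and link $j$ with $\phi(j)$ exactly when $z_j=1$.

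Independently draw $J$ uniformly from $\{0,\dots,2\ell\}$. Give the constant outcome $1$ to a uniformly random set of $J$ receivers outside the range of $\phi$. Consider two priors:

- Under $P_0$, all other outcomes are zero, so $\tau=0$.
- Under $P_1$, in addition $Y_{\phi(j)}(z)=1-A_{\phi(j)j}(z)z_j$ for every sender $j$, so $\tau=-\ell/n$.

Both are supported on linear instances with $d=1$.

The seed and surveys have the same law under both priors. Condition on them. Let $S$ be the set of senders treated in round $T$, and put $h=\ell-|S|$. By monotonicity, no sender outside $S$ was ever treated. The surveys reveal $\phi|_S$, and every injection with this restriction produces the same surveys, by induction over rounds. The rest of $\phi$ is therefore a uniform injection into the set $O$ of receivers outside $\phi(S)$.

The observed outcome vector is the indicator of a subset of $O$. Under either prior its law is invariant under permutations of $O$, so it is determined by the law of the subset's size. That size is $J$ under $P_0$ and $J+h$ under $P_1$. The conditional total variation distance is thus $h/(2\ell+1)<1/2$, and the same bound of $1/2$ holds for the complete data.

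For every real $t$ we have $t^2+(t+\ell/n)^2\ge\ell^2/(2n^2)$. Integrate this against the common part of the two data laws, which has mass at least $1/2$. The average of the two risks is at least $\ell^2/(8n^2)$. Since $\ell/n\ge1/7$, this exceeds $1/400$. □

The other lower bounds share one lemma.

**Lemma A.1.** *Fix a distribution of link rules and $N$ disjoint groups of $g$ units. For each group member $i$ and arm $a$, let $E_i^a$ be a set of assignments that contains $\vec a$. It may depend on the rules. Suppose that, given the rules, membership of $z$ in $E_i^a$ is determined by $z_i$ and the states $x_{ij}(z)$.*

*Call a group exposed to $a$ under $z$ if $z\in E_i^a$ for some member $i$. Suppose that no group is ever exposed to both arms. For a given design, let $m_a$ count the groups exposed to $a$ under $z^T$, and put $m=\min(m_0,m_1)$. Then every estimator has worst-case risk at least*
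$$\frac{(gN/n)^2}{24\,(\mathbb Em+2)}.$$

*Proof.* Independently of the rules, draw independent uniform variables $\theta_0,\theta_1\in[0,1]$. Given these, draw independent $\xi_b^a\sim\text{Bernoulli}(\theta_a)$ for each group $b$ and arm $a$. A member $i$ of group $b$ has outcome $\xi_b^a$ on $E_i^a$, and zero elsewhere. Then (A2) holds and
$$\tau=\frac gn\sum_b(\xi_b^1-\xi_b^0).$$

Reveal the rules and the seed to the estimator, and condition on them. They determine $z^T$ and are independent of $(\theta,\xi)$. The outcomes reveal exactly $m_a$ of the variables $\xi_b^a$ in arm $a$. The two arms remain independent under the posterior.

Choose an arm $a$ with $m_a=m$. Conditioning further on $\theta_a$ gives
$$\operatorname{Var}(\tau\mid\text{data})\ge(g/n)^2(N-m)^2\operatorname{Var}(\theta_a\mid\text{data}).$$
The number $B$ of observed successes in this arm is uniform on $\{0,\dots,m\}$, and the posterior mean of $\theta_a$ is $(B+1)/(m+2)$. Its expected posterior variance is therefore
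$$\frac1{12}-\frac{m(m+2)}{12(m+2)^2}=\frac1{6(m+2)}.$$
Use $m\le N/2$, average over the rules and seed, and apply Jensen's inequality. □

**Proof of Proposition 4.3.** Take $N=\lfloor n/(2d)\rfloor$ groups of $d$ receivers. Allocate $Nd$ senders to the groups uniformly at random, with $d$ in each. Give each sender an independent fair bit $t_j$. Link it to all receivers in its group exactly when $z_j=t_j$. The potential graph has maximum degree $d$.

Let $E_i^a$ require that all senders of the group of $i$ have treatment $a$. Given the rules, this is determined by $\mathcal N_i(z)$.

Condition on the seed. The senders invisible in round 1 form the set $I=\{j:t_j\ne z_j^1\}$. The number $h_b$ of them in group $b$ is $\text{Binomial}(d,1/2)$. Given the first survey, $z^2$ is fixed, and the allocation of $I$ to groups is uniform subject to these counts.

Choose an arm $a$ that $z^2$ gives to at most half of $I$. The conditional probability that group $b$ is exposed to $a$ is at most $2^{-h_b}$. Hence
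$$\mathbb Em\le\sum_b\mathbb E\,2^{-h_b}=N(3/4)^d .$$
Apply Lemma A.1 with $gN/n\ge1/4$. □

**Proof of Proposition 4.4.** Let $k=\min\{\lfloor d/2\rfloor+1,\lfloor\sqrt n\rfloor\}$. Take $N=\lfloor n/k^2\rfloor$ groups, each arranged as a $k\times k$ array. Within a group, link units that share a row or a column. Degrees are $2(k-1)\le d$.

Let $E_i^a$ require that $i$ and all its neighbours have treatment $a$. Any two closed neighbourhoods in a group intersect, so no group is exposed to both arms. Lemma A.1 applies with $gN/n\ge1/2$ and $m\le N\le4\max\{1,n/d^2\}$. □

### A.2 THE TWO-ROUND ESTIMATOR

The following variance bound is standard.

**Lemma A.2.** *Let each square-integrable $F_i$ be a function of some members of a family of independent variables. If each variable is used by at most $k$ of the $F_i$, then $\operatorname{Var}(\sum_iF_i)\le k\sum_i\operatorname{Var}(F_i)$.*

*Proof.* Write $F_i=\sum_SF_{i,S}$ for the orthogonal Hoeffding decomposition. For nonempty $S$, at most $k$ of the $F_{i,S}$ are nonzero. Thus $\mathbb E(\sum_iF_{i,S})^2\le k\sum_i\mathbb EF_{i,S}^2$. Sum over nonempty $S$. □

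We prove the next lemma in the random-rule model, which contains (A1) as a special case.

**Lemma A.3.** *Condition on $z_i^1=z_i^2=a$. For $j\neq i$, let $x_j$ be the state of $j$ seen by $i$ in round 2, and let $v_j=(2a-1)s_j\mathbb I[j\in U_i]/\rho$. The pairs $(v_j,x_j)$ are independent, $\mathbb Ev_j=0$, and for every function $\psi$ on $\{0,1,*\}$,*
$$\mathbb E[(1+v_j)\psi(x_j)]=\mathbb E[\psi(x_j)\mid z_j^2=a].$$

*Proof.* The pair $(v_j,x_j)$ depends only on the treatments of $j$ and the rules of $\{i,j\}$, which gives independence. Exchanging the two rounds preserves their joint law and the event $j\in U_i$, and reverses the sign of $s_j$. So $\mathbb Ev_j=0$, and the identity holds for constant $\psi$.

It remains to consider $\psi$ with $\psi(*)=0$. Then $\psi(x_j)\ne0$ implies $j\in U_i$, so the indicator in $v_j$ can be dropped. Given $z_j^2$ and the rules, $s_j$ has mean $\rho(2z_j^2-1)$. The factor $1+(2a-1)s_j/\rho$ therefore has conditional mean $2\,\mathbb I[z_j^2=a]$, which proves the identity. □

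**Proof of Proposition 5.1.** Let $F_i$ be the $i$th summand of (3). Condition on $z_i^1=z_i^2=a$, an event of probability $(1-\rho)/2$. The inner sum in (3) is
$$V=\sum_{|S'|\le\beta}\ \prod_{j\in S'}v_j .$$
Let $\psi_S$ be a term of the outcome that involves the states in a set $S$ with $|S|\le\beta$. By independence and $\mathbb Ev_j=0$, only sets $S'\subseteq S$ contribute to $\mathbb E[\psi_SV]$. Hence
$$\mathbb E[\psi_SV]=\mathbb E\Big[\psi_S\prod_{j\in S}(1+v_j)\Big]=\mathbb E[\psi_S\mid z_j^2=a\text{ for all }j\in S].$$
The last step follows from Lemma A.3 after expanding $\psi_S$ into products of functions of single states. Summing over terms and over $a$ gives $\mathbb EF_i=\tau_i$.

Under (A3), at most $d$ of the $v_j$ are not identically zero, and each has $\mathbb Ev_j^2\le1/\rho$. Distinct products in $V$ are orthogonal, so
$$\mathbb EF_i^2\le\frac4{1-\rho}\sum_{k\le\min(\beta,d)}\binom dk\rho^{-k}.$$
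Each pair $(z_j^1,z_j^2)$ affects at most $d+1$ summands. Apply Lemma A.2. □

**Proof of Corollary 5.2.** In both designs, the pairs $(z_j^2,s_j)$ are independent and uniform on $\{(1,0),(1,1),(0,-1),(0,0)\}$. In the rollout, $s_i=0$ means that $i$ keeps its treatment in all three rounds, and $s_j\ne0$ means that $j$ receives both treatments. Thus (2) holds. Both estimators are then the same function of these pairs. □

### A.3 THE THREE-ROUND ESTIMATOR

**Proof of Proposition 5.3.** Let $L$ denote all the labels. They determine the sets $K_i$ and the clusters.

For focal $i$ with arm $a$, and for $j\in\mathcal M_i^a$, define a treatment $u_j$ and a weight $w_j$ as follows.

| Label of $j$ | Probability | $u_j$ | $w_j$ |
|---|---|---|---|
| free | $1-4\epsilon$ | $a$ | $1$ |
| focal, arm $a$ | $\epsilon$ | $a$ | $1$ |
| decoy, arm $a$ | $\epsilon$ | $a$ | $3$ |
| focal, arm $1-a$ | $\epsilon$ | $1-a$ | $1$ |
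| decoy, arm $1-a$ | $\epsilon$ | $1-a$ | $-1$ |

Every decoy in $\mathcal M_i^a$ belongs to $K_i$, so $W_i=\prod_jw_j$. Let $y_i$ be the outcome of $i$ when it has treatment $a$ and each $j\in\mathcal M_i^a$ has treatment $u_j$. If $\eta_{C(i)}=a$, then $Y_i(z^3)=y_i$.

Put $Q_i=(2a-1)W_iy_i/\epsilon$ and $\bar Q_i=|W_i|/\epsilon$ for focal $i$, and set both to zero otherwise. Then $|Q_i|\le\bar Q_i$, and for focal $i$,
$$X_i=2Q_i\,\mathbb I[\eta_{C(i)}=a_i].\tag{5}$$
In particular, $\mathbb E[X_i\mid L]=Q_i$. The variable $Q_i$ depends only on the labels in $\mathcal M_i\cup\{i\}$.

*Unbiasedness.* Given that $i$ is focal with arm $a$, the pairs $(u_j,w_j)$ are independent. The table gives
$$\mathbb E\big[w_j\mathbb I[u_j=a]\big]=1,\qquad\mathbb E\big[w_j\mathbb I[u_j\ne a]\big]=0,\qquad\mathbb Ew_j^2=1+8\epsilon.$$
Expand $W_iy_i$ over the possible vectors $(u_j)$. Only the constant vector $a$ contributes to its conditional mean, which is therefore $Y_i(\vec a)$. Each arm has probability $\epsilon$, so $\mathbb EX_i=\mathbb EQ_i=\tau_i$.

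*Moment bounds.* Now assume $4\epsilon\lambda\le1$. By (1), $\kappa:=(1+8\epsilon)^\Delta\le e^2$. For any set $P$ of units and any $i,k\in P$, possibly equal,
$$\mathbb E\big[\bar Q_i\bar Q_k\,\mathbb I[\text{all of }P\text{ is focal}]\big]\le\kappa\,\epsilon^{-2}(2\epsilon)^{|P|}.\tag{6}$$
To see this, condition on any focal labels for $P$. Factors $w_j$ with $j\in P$ equal one. The other factors of $W_i$ remain independent, so $W_i$ has conditional second moment at most $\kappa$. The same holds for $W_k$, and Cauchy–Schwarz gives (6).

Taking $P=\{i,k\}$ and using $\vec1^{\,\top}H\vec1\le\lambda n$ gives
$$\sum_{i\ne k}H_{ik}\,\mathbb E[\bar Q_i\bar Q_k]\le4\kappa\lambda n.\tag{7}$$
Two distinct units in one cluster are joined by a simple path in $H$ whose vertices are all focal. The number of such potential paths with $\ell$ edges and ordered endpoints is at most $\vec1^{\,\top}H^\ell\vec1\le\lambda^\ell n$. By (6) and $2\epsilon\lambda\le1/2$,
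$$\sum_{i\ne k}\mathbb E\big[\bar Q_i\bar Q_k\,\mathbb I[\text{same cluster}]\big]\le\frac{2\kappa n}{\epsilon}\sum_{\ell\ge1}(2\epsilon\lambda)^\ell\le8\kappa\lambda n.\tag{8}$$

*Variance.* By (5) and (6), $\mathbb EX_i^2=2\mathbb EQ_i^2\le4\kappa/\epsilon$. For $i\ne k$,
$$\operatorname{Cov}(X_i,X_k)=\operatorname{Cov}(Q_i,Q_k)+\mathbb E\operatorname{Cov}(X_i,X_k\mid L).$$
The first term vanishes unless $H_{ik}=1$, and is then at most $\mathbb E[\bar Q_i\bar Q_k]+4$. By (5), the conditional covariance vanishes unless $i$ and $k$ share a cluster, and is then at most $\bar Q_i\bar Q_k$. By (7) and (8),
$$\operatorname{Var}\Big(\sum_iX_i\Big)\le\frac{4\kappa n}\epsilon+8\kappa\lambda n+8\kappa\lambda n\le\frac{8e^2n}\epsilon\le\frac{60n}{\epsilon}.\qquad\square$$

**Proof of Theorem 4.1.** Propositions 4.2–4.4 give the lower bounds. On a known static network all surveys can be simulated, so $R_{\rm static}\le R_T$.

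For two rounds, apply Proposition 5.1 with $\beta=\infty$ and $\rho=d/(d+1)$, and use $4(2+1/d)^d\le4\sqrt e\,2^d\le7\cdot2^d$. For $T\ge3$, apply Proposition 5.3 in the last three rounds with $\epsilon=1/(4d^2)$. If $d^2>n$, use $\hat\tau=0$ instead, which has risk at most $4$. □

### A.4 STATISTICAL INFERENCE

**Proof of Proposition 5.6.** We may assume $4\epsilon\lambda\le1$. Give each unit an independent fair coin $\eta_i$, and let each cluster use the coin of its lowest-numbered member. This does not change the design. For focal $i$, define
$$X_i^0=\frac{2(2a_i-1)}\epsilon\,\mathbb I[\eta_i=a_i]\,Y_i(\vec a_i),$$
where $\vec a_i$ assigns $a_i$ to everyone. Set $X_i^0=0$ otherwise. These variables are independent and have means $\tau_i$.

The differences $\delta_i=X_i-X_i^0$ have mean zero. Since $|W_i|\ge1$, they satisfy $|\delta_i|\le4\bar Q_i$. We claim that
$$\mathbb E\sum_i\delta_i^2+\mathbb E\Big(\sum_i\delta_i\Big)^2=O(\lambda n).\tag{9}$$

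For $\delta_i$ to be nonzero, $i$ must be focal, and must either have a non-free unit in $\mathcal M_i$ or share its cluster. The first case contributes at most
$$\frac{32}{\epsilon}\big[(1+8\epsilon)^\Delta-(1-4\epsilon)^\Delta\big]=O(\Delta)$$
to $\mathbb E\delta_i^2$. The second requires a focal neighbour in $H$, so by (6) it contributes at most $64\kappa\sum_kH_{ik}$. Summing over $i$ bounds the first term of (9).

The variable $\mathbb E[\delta_i\mid L]$ depends only on labels in $\mathcal M_i\cup\{i\}$. Given $L$, differences in distinct clusters are independent. The covariance decomposition in Appendix A.3 thus bounds the off-diagonal terms by $16$ times the sum of (7) and (8). This proves (9).

Put
$$\omega^2=\sum_i\mathbb E(X_i^0)^2=\frac2\epsilon\sum_i\big[Y_i(\vec1)^2+Y_i(\vec0)^2\big],$$
which has order $n/\epsilon$. Then $\operatorname{Var}(\sum_iX_i^0)=(1-o(1))\omega^2$ and $|X_i^0|\le2/\epsilon=o(\omega)$. Lindeberg's theorem gives $\sum_i(X_i^0-\tau_i)/\omega\to N(0,1)$ in distribution.

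Also, $\operatorname{Var}(\sum_i(X_i^0)^2)\le4\omega^2/\epsilon^2=o(\omega^4)$, so $\sum_i(X_i^0)^2/\omega^2\to1$ in probability. Since $\lambda n=o(\omega^2)$, (9) allows $X_i^0$ to be replaced by $X_i$ in both limits. Slutsky's theorem completes the proof. □

### A.5 OTHER MODELS OF LINK FORMATION

**Proof of Proposition 6.1.** The proof of unbiasedness in Appendix A.2 uses only Lemma A.3, so it applies unchanged.

For the variance, let $\mathcal A$ denote the rules in both rounds. Join a pair if its rule is nonzero in either round, and let $D_i$ be the degree of $i$ in this graph. Its edges are independent and $\mathbb ED_i\le2d$. Hence $\mathbb Ex^{D_i}\le e^{2d(x-1)}$ for $x\ge1$.

Each factor $1+v_j$ lies in $\{-1,1,3\}$ and equals $3$ with conditional probability at most $1/4$. Thus $\mathbb E[F_i^2\mid\mathcal A]\le8\cdot3^{D_i}$.

Given $\mathcal A$, summands at distance more than two are independent. Let $\Gamma_i\le1+\sum_{j\sim i}D_j$ count the units within distance two of $i$. Given the edges at $i$, its mean is at most $1+D_i(1+2d)\le(1+2d)2^{D_i}$. Therefore
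$$\mathbb E\operatorname{Var}\Big(\sum_iF_i\,\Big|\,\mathcal A\Big)\le8\sum_i\mathbb E[\Gamma_i3^{D_i}]\le8n(1+2d)e^{10d}.$$
The rules of each pair affect at most two of the means $\mathbb E[F_i\mid\mathcal A]$. By Lemma A.2, the sum of these means has variance at most $16ne^{4d}$. Adding the two bounds gives the stated variance.

For the lower bound, link each pair with probability $d/n$, independently in every round and regardless of treatment. Apply the proof of Lemma A.1 with singleton groups and the rules of round $T$. Let $E_i^a$ require that $i$ and all its current neighbours have treatment $a$. The resulting functions $f_i$ do not depend on the rules, so they are admissible in this model.

The last network is independent of $z^T$. A unit in an arm containing at most half the population is therefore exposed with probability at most $(1-d/n)^{n/2}\le e^{-d/2}$. Hence $\mathbb Em\le ne^{-d/2}$. □

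**Proof of Proposition 6.2.** *Lower bound.* Put $r=\lfloor d/2\rfloor$ and $N=\lfloor n/(3r)\rfloor$. Take $N$ groups of $r$ receivers, and give each group $r$ partners of its own. Take $Nr$ further units, called brokers, and a uniformly random bijection $k$ from partners to brokers. Partner $j$ is linked to the receivers of its group exactly when $z_{k(j)}=1$. Degrees in $G$ are at most $2r\le d$.

Let $E_i^a$ require that the brokers of all the group's partners have treatment $a$. This is determined by $\mathcal N_i(z)$.

We bound $\mathbb Em$ by the method of types. Fix the seed and put $\gamma_j=(z^1_{k(j)},\dots,z^T_{k(j)})$. The array $\gamma$ determines $m$ and all the surveys. It therefore determines the assignments and every broker's treatment history.

Suppose that $n_u$ entries of a given array equal $u$, for each $u\in\{0,1\}^T$. A bijection producing this array must match partners to brokers with the corresponding histories. The probability of the array is thus at most $\prod_un_u!/(Nr)!$. This equals its probability under the uniform distribution on arrays with these counts. There are at most $n^{2^T}$ possible vectors of counts.

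Under any one of these uniform distributions, choose a value that occurs in at most half of the last coordinates. Any $x$ specified groups have only that value with probability at most $2^{-rx}$. Consequently, for positive integers $x\ge2eN2^{-r}$,
$$\mathbb P(m\ge x)\le n^{2^T}\binom Nx2^{-rx}\le n^{2^T}2^{-x}.$$
Summing the tail gives $\mathbb Em\le2eN2^{-r}+2^T\log_2n+2$. Apply Lemma A.1 with $gN/n\ge1/6$.

*Upper bound.* There is a family of $T_0=O(\log n)$ assignments that displays all 16 patterns on every four units [Kleitman and Spencer, 1973]. Indeed, independent uniform assignments fail with probability at most $16\binom n4(15/16)^{T_0}$.

Two admissible rules for $A_{ij}$ together involve at most four units. Surveying these assignments therefore determines every rule. For each $i$, we then know a subset of $\mathcal M_i$ whose treatments, together with $z_i$, determine $Y_i$. Use this subset in place of $\mathcal M_i^a$ to form $K_i$, and run the final round of Section 5.2 with $\epsilon=1/(4d^2)$. The proof of Proposition 5.3 applies unchanged. □
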